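# THE EXPONENTIAL DECAY OF THE MINIMAL SHORTFALL RISK IN DISCRETE TIME MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz, possibly path-dependent claim on several stocks is hedged at $n$ equally spaced dates, with no lower bound on wealth. The rescaled log-returns are i.i.d. and either bounded or Gaussian, which covers the multinomial and Black–Scholes models. We prove that, for all but countably many initial capitals $x$, the minimal expected shortfall has an exponential rate $I(x)\in[0,\infty]$ as $n\to\infty$. The rate is the infimum of the *almost sure* bounds on the specific relative entropy of martingales which value the claim above $x$. We also determine which finite families of exponential tail bounds one strategy can meet, apart from boundary cases, and find the exact asymptotics of the risk below the Black–Scholes price. For a convex claim on the final price of one stock with bounded returns, $I(x)$ is the entropy of the implied variance of $x$ throughout the nontrivial range. For a call in the Black–Scholes model it is strictly smaller, because martingales with jumps enter the limit.

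2020 *Mathematics Subject Classification:* Primary 91G20; Secondary 60F10, 60G44.

*Key words and phrases:* shortfall risk, discrete hedging, martingale measure, large deviations, specific relative entropy.

## 1. Introduction

A seller who can rebalance only $n$ times usually needs much more than the Black–Scholes price to super-hedge, however large $n$ is. We ask how much safety is bought by a capital $x$ lying between these two prices. Risk is measured by the minimal expected shortfall $\rho_n(x)$, as in Föllmer and Leukert [9].

Explicit solutions of this problem are known for the binomial model and in some multinomial cases (see [8], [20], [21]). For a general finite market without a wealth constraint, Kociński [16] proved that the minimal risk for a claim $H$ equals
$$\max_Q\frac{(E^QH-x)^+}{\|dQ/dP\|_\infty},\tag{1.1}$$
where $Q$ runs over the martingale measures. The supremum norm in (1.1) is our starting point. It restricts the likelihood ratio on every path, and we show that this restriction survives in the limit.

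The error of delta hedging on the scale $n^{-1/2}$ was described in [1] and [12]. The closest results on the exponential scale concern exponential moments. Cohen and Dolinsky [3] found the limit of exponential hedging with risk aversion of order $n$ in a Bachelier market with additional traded options. Dolinsky and Zhang treated vanilla claims in the Bachelier model [5] and path-dependent claims in the trinomial model [6]. Their limits are volatility control problems penalized by an *expected* entropy, which in the Gaussian case is the specific relative entropy of Gantert [11]. Dolinsky [4] computed the growth rate of an exponential moment for the delta hedge. To our knowledge the rate of the minimal shortfall has not been determined. It is not in general the Legendre transform of the exponential hedging limit (Remark 3.12).

For bounded or Gaussian returns and Lipschitz claims (see Section 2) we prove that
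$$\lim_{n\to\infty}-\frac1n\log\rho_n(x)=I(x):=\inf\{\|J(S)\|_\infty: E\,F(S)>x\}\tag{1.2}$$
at every continuity point of $I$ (Theorem 3.8). Here $F$ is the payoff, $S$ runs over positive martingales in continuous time, and $J(S)$ is the entropy accumulated along the path of $S$. In the Black–Scholes model the martingales must be allowed to jump, although the stock price is continuous.

Formula (1.2) follows from Theorem 3.7, which treats several tail bounds at once. In multinomial markets that theorem also gives the rate under the nonnegativity condition. For our class of claims it extends the limit in [6] to any number of stocks and outcomes. The hedging strategies are obtained by duality and are not explicit.

The limit problem is a robust price over a set of paths, of the kind studied by Mykland [18] and by Hou and Obłój [13]. In those papers the set is an input. Here it is determined by the law of the returns and is shown to be optimal.

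Section 2 describes the markets and the entropy. Section 3 contains the two halves of the proof, then the limit theorems, and finally their consequences for particular models.

## 2. The model

Let $\mu$ be a probability measure on $\mathbb R^d$ with mean zero and nonsingular covariance matrix $\Sigma$. Throughout, one of the following holds:

- **(A)** $\mu$ has bounded support;
- **(B)** $\mu=N(0,\Sigma)$.

The $n$th market is defined on $\Omega_n=(\operatorname{supp}\mu)^n$ with $P=\mu^{\otimes n}$. The coordinates $\xi_1,\dots,\xi_n$ generate the filtration $(\mathcal F_k)$. The interest rate is zero. Exponentials and products of vectors are taken coordinatewise, and a dot denotes the scalar product. For a fixed $S_0\in(0,\infty)^d$ put
$$Y_k=\frac{\xi_k}{\sqrt n}+\frac{b_n(\xi_k)}n,\qquad R_k=R(\xi_k)=e^{Y_k}-1,\qquad S^n_k=S_0e^{Y_1+\dots+Y_k}.$$
In case (A) the $b_n$ are uniformly bounded Borel functions. In case (B) we take $b_n\equiv b\in\mathbb R^d$, which gives the Black–Scholes model observed at the dates $k/n$.

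A *strategy* is any adapted $\mathbb R^d$-valued process $\beta$. Its wealth is
$$V_k(x,\beta)=x+\sum_{l<k}\beta_l\cdot(S^n_{l+1}-S^n_l).$$
A *martingale measure* is a probability $Q\ll P$ under which $S^n$ is a martingale. Those with bounded density form the set $\mathbf Q_n$.

The claim is $H_n=F(\bar S^n)$, where $\bar S^n(t)=S^n_{\lfloor nt\rfloor}$. Here $F\ge0$ is a function on the càdlàg paths $\omega:[0,1]\to(0,\infty)^d$. Writing $\|\cdot\|$ for the supremum norm of a path, we assume that $F$ is Lipschitz in space and time:
$$|F(\omega)-F(\omega')|\le L\|\omega-\omega'\|,\qquad |F(\omega\circ\lambda)-F(\omega)|\le L\|\omega\|\int_0^1|\lambda'(t)-1|\,dt\tag{2.1}$$
for every nondecreasing absolutely continuous map $\lambda$ of $[0,1]$ onto itself. Any nonnegative Lipschitz function of the final, average, maximal and minimal prices satisfies (2.1). By [2, Theorem 12.1], $F$ is continuous in the Skorokhod topology. By Doob's inequality, $\|\bar S^n\|$ and $H_n$ are bounded in $L^p(P)$ for every $p<\infty$.

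For a positive semidefinite matrix $a$ let
$$h(a)=\inf\Big\{\int\log\frac{d\nu}{d\mu}\,d\nu:\ \int y\,d\nu=0,\ \int yy^\top d\nu=a\Big\},$$
where $\nu\ll\mu$ is a probability and $\inf\emptyset=\infty$. For $\theta\in\mathbb R^d$ and symmetric $\Theta$ put $\Lambda(\theta,\Theta)=\log\int e^{\theta\cdot y+y^\top\Theta y}d\mu$. In case (A), compactness and the minimax theorem show that the infimum is attained when finite, and that
$$h(a)=\sup_{\theta,\Theta}\{\operatorname{tr}(\Theta a)-\Lambda(\theta,\Theta)\}.\tag{2.2}$$
In case (B),
$$h(a)=\tfrac12\big(\operatorname{tr}(\Sigma^{-1}a)-d-\log\det(\Sigma^{-1}a)\big).$$
In both cases $h$ is convex and lower semicontinuous, and it vanishes only at $\Sigma$.

Let $\mathcal M$ be the class of càdlàg $(0,\infty)^d$-valued martingales $(S_t)_{t\le1}$ starting at $S_0$, on arbitrary filtered spaces satisfying the usual conditions. For $S\in\mathcal M$ let $A=[\log S]$ be the matrix quadratic variation, jumps included. Let $a_t$ be its derivative, which exists for almost every $t$. Define the random variable $J(S)\in[0,\infty]$ as follows. In case (A),
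$$J(S)=\int_0^1h(a_t)\,dt$$
if $A$ is absolutely continuous, and $J(S)=\infty$ otherwise. In case (B),
$$J(S)=\frac12\Big(\operatorname{tr}(\Sigma^{-1}A_1)-d-\int_0^1\log\det(\Sigma^{-1}a_t)\,dt\Big).\tag{2.3}$$
Thus in case (B) a jump $y$ of $\log S$ adds $\frac12y^\top\Sigma^{-1}y$ to $\int h(a_t)dt$. In both cases, if $J(S)$ is bounded then so is $A_1$.

The *Black–Scholes price* is $x_0=EF(S)$, where $S\in\mathcal M$ is the geometric Brownian motion with $A_t=t\Sigma$. The letter $C$ denotes constants independent of $n$.

## 3. The shortfall risk minimization

The minimal risk is
$$\rho_n(x)=\inf_\beta E^P(H_n-V_n(x,\beta))^+.$$
We study a more general problem. Let $c\in[0,\infty)^m$ and $z\in\mathbb R^m$. We call $x$ *sufficient for $(c,z)$* in the $n$th market if a single strategy $\beta$ satisfies
$$E^P(H_n-V_n(x,\beta)-z_j)^+\le e^{-nc_j},\qquad j=1,\dots,m.\tag{3.1}$$
Put $\psi(u)=\min\{z_j:c_j\ge u\}$ and
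$$\pi(c,z)=\sup\Big\{E\big[F(S)-\psi(J(S))\big]:\ S\in\mathcal M,\ J(S)\le\max_jc_j\text{ a.s.}\Big\}.$$
We write $c+\delta$ for $(c_1+\delta,\dots,c_m+\delta)$.

The first lemma is a standard duality (cf. [19]).

**LEMMA 3.1.** *Let $X_1,\dots,X_m\in L^1(P)$ and $w_1,\dots,w_m>0$. There are random variables $0\le Z_j\le w_j$ such that $Z=\sum_jZ_j$ is zero or a multiple of a martingale density, and*
$$\inf_\beta\sum_jw_jE^P(X_j-V_n(0,\beta))^+=\sum_jE^P(Z_jX_j).$$
*If $\mathbf Q_n\neq\emptyset$, then $\rho_n(x)$ is given by (1.1) with $H=H_n$ and $Q\in\mathbf Q_n$.*

*Proof.* Restrict the infimum to bounded strategies. It is then a sublinear functional on $(L^1)^m$, dominated by $\sum_jw_jE^PX_j^+$. By the Hahn–Banach theorem it has a linear minorant which agrees with it at the given point. The domination shows that this minorant is represented by some $0\le Z_j\le w_j$. The functional vanishes at $\pm(G,\dots,G)$ whenever $G$ is the gain of a bounded strategy. Hence $E^P(ZG)=0$, which is the martingale property.

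Now let $\beta$ be any strategy for which the sum is finite, and put $G=V_n(0,\beta)$. Then $G^-\in L^1(P)$. In finite discrete time, a martingale transform whose final negative part is integrable is a martingale [10, Chapter 5]. So $E^QG=0$ for all $Q\in\mathbf Q_n$, and the sum is at least $\sum_jE^PZ_j(X_j-G)=\sum_jE^PZ_jX_j$. The same argument shows that each quotient in (1.1) is at most $\rho_n(x)$. The case $m=1$ gives equality for some $Q$. ∎

**LEMMA 3.2.** *Let $\delta>0$. There is $r>0$ with the following property, where $r_n=r/\sqrt n$ in case (A) and $r_n=r$ in case (B). For large $n$ and all $|w|\le r_n$ there is a probability density $g_{n,w}$ with respect to $\mu$ such that*
$$\int Rg_{n,w}\,d\mu=w,\qquad g_{n,w}\le e^{n\delta},\qquad \|g_{n,0}\|_\infty\to1.$$
*In case (A) we also have $g_{n,w}\le2$. In particular, $\mathbf Q_n\ne\emptyset$ for large $n$.*

*Proof.* By truncating and centring $y$, choose a bounded function $\phi$ with $\int\phi\,d\mu=0$ and $\int y\phi^\top d\mu$ invertible. Try $g=1+\alpha\cdot\phi$. Since $\sqrt nR(y)\to y$ in $L^1(\mu)$, the equation for $\alpha$ has a solution with $|\alpha|\le C\sqrt n|w|+o(1)$. This settles case (A), and case (B) for $w=0$.

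For other $w$ in case (B), take the uniform law on the cube of side $2$ centred at $\sqrt n\zeta$, where
$$e^{\zeta+b/n}\sqrt n\sinh(1/\sqrt n)=1+w.$$
If $r\le1/2$ then $|\zeta|\le2r+O(1/n)$. The density is therefore at most $Ce^{Cnr^2}$, with $C$ independent of $r$, and it suffices to take $r$ small. ∎

### 3.1. Limits of martingale measures

In this subsection $n$ may run along any subsequence.

**LEMMA 3.3.** *Let $Q_n\in\mathbf Q_n$ satisfy $dQ_n/dP\le e^{nc}$ for a constant $c$.*

(i) *There is $K$ such that the events $\Gamma_n=\{\sum_k|Y_k|^2\le K\}$ satisfy $Q_n(\Gamma_n)\to1$. Moreover, $E^{Q_n}\sum_k(|Y_k|^2+|R_k-Y_k|)\le C$, and the variables $\|\bar S^n\|$ are uniformly integrable under $Q_n$.*

(ii) *If $\|dQ_n/dP\|_\infty=e^{o(n)}$, then $E^{Q_n}H_n\to x_0$.*

*Proof.* (i) Since $|\xi_1|^2$ has an exponential moment, we can choose $K$ with $P(\Gamma_n^c)\le e^{-2n(c+1)}$. By the Cauchy–Schwarz inequality, for every random variable $U$,
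$$E^{Q_n}(|U|\mathbf 1_{\Gamma_n^c})\le e^{-n}\|U\|_{L^2(P)}.\tag{3.2}$$
On $\Gamma_n$ we have $|R_k-Y_k|\le C|Y_k|^2$. This proves the first two assertions.

Choose $p>1$ with $1+p(e^{-\sqrt K}-1)>0$. Then $\log(1+p(e^y-1))\ge py-Cy^2$ for $|y|\le\sqrt K$. For a coordinate $i$, the process $N_k=\prod_{l\le k}(1+pR_l^i)$ is a $Q_n$-martingale, and
$$N_k\ge e^{-CK}(S^{n,i}_k/S_0^i)^p\quad\text{on }\Gamma_n.$$
As $E^PN_n^2=(1+O(1/n))^n$, (3.2) gives $E^{Q_n}N_n^-\to0$. Doob's inequality now yields $Q_n(\Gamma_n\cap\{\|\bar S^n\|>s\})\le Cs^{-p}$. Together with (3.2) this proves uniform integrability.

(ii) For $\eta>0$ and $t\le1$, the events $\{\max_k|Y_k|>\eta\}$ and $\{|\sum_{k\le nt}Y_kY_k^\top-t\Sigma|>\eta\}$ have exponentially small $P$-probability. Their $Q_n$-probabilities therefore tend to zero. Using (3.2) we get $E^{Q_n}\max_k|R_k|\to0$ and $\sum_{k\le nt}R_kR_k^\top\to t\Sigma$ in probability.

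Under these two conditions the martingale $\sum_{k\le nt}R_k$ converges in law to a Brownian motion with covariance $\Sigma$ [7, Theorem 7.1.4]. Since $Y_k=R_k-Y_k^2/2+O(|Y_k|^3)$ on $\Gamma_n$, the process $\bar S^n$ converges in law to the geometric Brownian motion defining $x_0$. Now apply (i). ∎

In case (B) the laws of $\bar S^n$ need not be tight, since a fixed amount of variance can be spent in a vanishing time. We recover tightness by a small random change of time. A related use of time changes appears in [17].

**PROPOSITION 3.4.** *Let $Q_n$ be probabilities on $\Omega_n\times\{1,\dots,m\}$ whose first marginals are martingale measures, and denote the second coordinate by $\iota$. Suppose that $Q_n(B\times\{j\})\le e^{nc_j}P(B)$ for all $B$ and $j$. Then for every $\delta>0$,*
$$\limsup_nE^{Q_n}(H_n-z_\iota)\le\pi(c+\delta,z).$$

*Proof.* We may assume that the upper limit is a limit. Lemma 3.3(i) applies to the first marginals. Put
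$$v_k=E^{Q_n}(|Y_k|^2+|R_k-Y_k|\mid\mathcal F_{k-1}).$$
Then $E^{Q_n}\sum_kv_k\le C$. Both $|E^{Q_n}(Y_k|\mathcal F_{k-1})|$ and $E^{Q_n}(|Y_k|^2|\mathcal F_{k-1})$ are at most $v_k$.

*Step 1: the change of time.* In case (A) let $t_k=k/n$, $\lambda_n(t)=t$ and $\varepsilon=0$. In case (B) fix $\varepsilon\in(0,1/4)$, put $u_0=0$, and for $1\le k\le n$ let
$$u_k=\frac{v_1+\dots+v_k}{1+v_1+\dots+v_k},\qquad t_k=\varepsilon+(1-3\varepsilon)\frac kn+\varepsilon\,\frac{u_{k-1}+u_k}2\in(\varepsilon,1-\varepsilon).$$
Let $\lambda_n$ be piecewise linear with $\lambda_n(0)=0$, $\lambda_n(t_k)=k/n$ and $\lambda_n(1)=1$. Then $0\le\lambda_n'\le(1-3\varepsilon)^{-1}$, so $\int|\lambda_n'-1|\le24\varepsilon$.

Each $t_k$ is $\mathcal F_{k-1}$-measurable, so $k(t)=\#\{k:t_k\le t\}$ is a stopping time. Put $X^n_t=\sum_{k\le k(t)}Y_k$. Then $S_0e^{X^n}=\bar S^n\circ\lambda_n$ is a martingale for $(\mathcal F_{k(t)})$. By (2.1),
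$$E^{Q_n}|F(S_0e^{X^n})-H_n|\le C\varepsilon,\tag{3.3}$$
with $C$ independent of $\varepsilon$.

*Step 2: tightness.* Fix $M$, and call $k$ *retained* if $v_1+\dots+v_k\le M$. Define $\tilde X$ like $X^n$, but using retained indices only. The two processes coincide with probability at least $1-C/M$, so it suffices to prove tightness of $\tilde X$.

There is $\gamma>0$, independent of $n$, such that $t_{k+1}-t_k\ge\gamma(v_k+v_{k+1})$ whenever $k+1$ is retained. In case (B) we can take $\gamma=\varepsilon/(2(1+M)^2)$. In case (A) this follows from $v_k\le C/n$.

Let $0\le s<t<u\le1$ and $D=(u-s)/\gamma$. If $(s,u]$ contains at least two retained times, then the sum of the corresponding $v_k$ is at most $D$. Let $\chi_k$ be the indicator of the event that $k$ is retained, $t_k\in(s,u]$, and $\sum_{l\le k,\,t_l>s}v_l\le D$. This sequence is predictable, and $\sum_k\chi_kv_k\le D$. Put
$$U=\sum_{k\le k(t)}\chi_kY_k,\qquad U'=\sum_{k>k(t)}\chi_kY_k.$$
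If $\tilde X_t-\tilde X_s$ and $\tilde X_u-\tilde X_t$ are both nonzero, they equal $U$ and $U'$. By the Doob decomposition, $E|U|^2$ and $E(|U'|^2|\mathcal F_{k(t)})$ are at most $2D+2D^2$. Hence
$$E^{Q_n}\big(|\tilde X_t-\tilde X_s|^2|\tilde X_u-\tilde X_t|^2\big)\le C(u-s)^2.$$
Also $\tilde X_t\to0$ in probability as $t\downarrow0$, uniformly in $n$. These two properties imply tightness of the processes, extended as constants after time 1 [14, Theorem VI.4.1]. Every limit is continuous at 1: in case (A) the jumps are $O(n^{-1/2})$, and in case (B) the paths are constant near 1.

The process $X^n$ is the sum of a martingale bounded in $L^2$ and a process of bounded expected variation. Such a sequence is predictably uniformly tight, so $X^n\Rightarrow X$ implies $(X^n,[X^n])\Rightarrow(X,[X])$ [14, Theorem VI.6.26]. Thus, along a subsequence,
$$(X^n,[X^n],\lambda_n,\iota)\Rightarrow(X,A,\lambda,\iota),\qquad A=[X].$$
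By Lemma 3.3(i) we have $S=S_0e^X\in\mathcal M$ and $E^{Q_n}F(S_0e^{X^n})\to EF(S)$. The same lemma gives $\operatorname{tr}A_1\le K$ and $E\|S\|\le C$, with constants independent of $\varepsilon$.

*Step 3: an almost sure inequality.* Fix $0=s_0<\dots<s_l=1$, none of which is a fixed discontinuity of $X$. Write $\Delta_i$ for increments over $(s_{i-1},s_i]$. Fix pairs $(\theta_i,\Theta_i)$ at which $\Lambda$ is finite. For integers $0=k_0\le\dots\le k_l=n$, the variable
$$T=\sum_i\sum_{k_{i-1}<k\le k_i}\big(\theta_i\cdot\xi_k+\xi_k^\top\Theta_i\xi_k-\Lambda(\theta_i,\Theta_i)\big)$$
satisfies $E^Pe^T=1$. Taking the maximum over all such integers, we get for $\eta>0$
$$Q_n\big(\max T>n(c_\iota+\eta)\big)\le m(n+1)^le^{-n\eta}\to0.$$
Apply this with $k_i=k(s_i)=\lfloor n\lambda_n(s_i)\rfloor$. Over the $i$th block, $n^{-1}\sum\xi_k=n^{-1/2}(\Delta_iX^n+O(1))\to0$ in probability. On $\Gamma_n$ we also have $n^{-1}\sum\xi_k\xi_k^\top=\Delta_i[X^n]+O(n^{-1/2})$. Consequently,
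$$\sum_i\big(\operatorname{tr}(\Theta_i\Delta_iA)-\Lambda(\theta_i,\Theta_i)\Delta_i\lambda\big)\le c_\iota\quad\text{a.s.}\tag{3.4}$$
The function $\Lambda$ is continuous on its open domain. So, outside one null set, (3.4) holds for all parameters and along a fixed sequence of partitions with mesh tending to zero.

*Step 4: conclusion.* In case (A), $A$ is Lipschitz and $\lambda(t)=t$. By (2.2) and (3.4),
$$\sum_i\Delta_is\,h(\Delta_iA/\Delta_is)\le c_\iota.$$
Fatou's lemma gives $J(S)\le c_\iota$, which proves the assertion.

In case (B), let $B$ be an independent Brownian motion with covariance $\Sigma$, and put
$$S'_t=S_t\exp\big(\sqrt\varepsilon B_t-\tfrac12\varepsilon t\operatorname{diag}\Sigma\big).\tag{3.5}$$
Then $S'\in\mathcal M$, $[\log S']_t=A_t+\varepsilon t\Sigma$ and $E|F(S')-F(S)|\le C\sqrt\varepsilon$. In (3.4) take
$$\theta_i=0,\qquad\Theta_i=\tfrac12(\Sigma^{-1}-\alpha_i^{-1}),\qquad\text{where }\alpha_i=\Delta_iA/\Delta_is+\varepsilon\Sigma.$$
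Then $\Lambda_i:=\Lambda(0,\Theta_i)=\frac12\log\det(\Sigma^{-1}\alpha_i)\ge\frac d2\log\varepsilon$ and $h(\alpha_i)=\operatorname{tr}(\Theta_i\alpha_i)-\Lambda_i$. The numbers $w_i=\Delta_is-(1-3\varepsilon)\Delta_i\lambda$ are nonnegative and sum to $3\varepsilon$. Since $\Theta_i\le\Sigma^{-1}/2$,
$$\begin{aligned}\sum_i\Delta_is\,h(\alpha_i)&=(1-3\varepsilon)\sum_i\big(\operatorname{tr}(\Theta_i\Delta_iA)-\Lambda_i\Delta_i\lambda\big)+\varepsilon\sum_i\operatorname{tr}\big(\Theta_i(3\Delta_iA+\Sigma\Delta_is)\big)-\sum_iw_i\Lambda_i\\&\le c_\iota+C\varepsilon\log(1/\varepsilon),\end{aligned}$$
where $C$ depends only on $K$ and $\Sigma$.

As the mesh tends to zero, the step function with values $\alpha_i$ converges almost everywhere to $a_t+\varepsilon\Sigma$. It is bounded in $L^1(dt)$ and bounded below by $\varepsilon\Sigma$, so its log-determinant is uniformly integrable. By (2.3), the left side tends to $J(S')$. Thus $J(S')\le c_\iota+\delta$ for small $\varepsilon$. With (3.3) we obtain
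$$\lim E^{Q_n}(H_n-z_\iota)\le\pi(c+\delta,z)+C\sqrt\varepsilon.$$
Let $\varepsilon\to0$. ∎

### 3.2. Discrete approximation of a martingale

In this subsection $S\in\mathcal M$ is fixed and $J=J(S)$ is bounded. We denote the underlying probability, and its extensions, by $Q$. Put $X=\log(S/S_0)$ and $\Delta_kX=X_{k/n}-X_{(k-1)/n}$.

**LEMMA 3.5.** *Let $\alpha_1=0$ and $\alpha_k=n\int_{(k-2)/n}^{(k-1)/n}a_t\,dt$ for $k\ge2$. Then $\alpha_{\lceil nt\rceil}\to a_t$ in $L^1(dt\otimes Q)$. On an extension there is a standard Brownian motion $W$ such that*
$$\frac1n\sum_kE\big(1\wedge\sqrt n\,|\Delta_kX-\sqrt{\alpha_k}\,\Delta_kW|\big)\to0.$$

*Proof.* The first convergence holds in $L^1(dt)$ on every path, and $A_1$ is bounded, so dominated convergence applies.

For a process $Z$ put $|Z|_n=n^{-1}\sum_kE(1\wedge\sqrt n|\Delta_kZ|)$. This quantity is subadditive. It is at most $\|Z_1\|_{L^2}$ for a martingale starting at zero. For a process of finite variation it is at most $E(1\wedge n^{-1/2}\operatorname{Var}Z)$, where $\operatorname{Var}$ denotes total variation, and so it tends to zero.

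Since $A_1$ is bounded, $M=\int dS/S_-$ is a square integrable martingale. The process $X-M$ has finite variation. Write $dt=q_t\,d(t+\operatorname{tr}\langle M^c\rangle_t)$ with $q$ predictable, and decompose
$$M=M^1+M^2+M^d,\qquad M^1=\int\mathbf 1_{\{q>0\}}dM^c,\quad M^2=\int\mathbf 1_{\{q=0\}}dM^c.$$
The purely discontinuous part $M^d$ is an $L^2$-limit of martingales of finite variation, so $|M^d|_n\to0$.

The bracket of $M^2$ is singular, so its derivative vanishes almost everywhere. By stopping, for $\kappa>0$,
$$Q(\sqrt n|\Delta_kM^2|>\kappa)\le\kappa+Q(n\Delta_k\operatorname{tr}\langle M^2\rangle>\kappa^3).$$
Averaging over $k$ gives $|M^2|_n\to0$.

Finally, $\langle M^1\rangle=\int a\,dt$, so $M^1=\int\sqrt a\,dW$ on an extension. As $|\sqrt a-\sqrt{a'}|^2\le C|a-a'|$, the Itô isometry gives $|M^1-\int\sqrt{\alpha_{\lceil nt\rceil}}\,dW|_n\to0$. ∎

Property (c) below is a form of what Kleijn [15] calls remote contiguity.

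**PROPOSITION 3.6.** *Let $\eta>0$. On an extension there are $S'\in\mathcal M$ and, for large $n$, random elements $\xi^n$ of $\Omega_n$ with the following properties, where $S^n$ is evaluated at $\xi^n$.*

(a) *The law of $\xi^n$ is a martingale measure.*

(b) *$Q(\|S'-S\|>\eta)\le\eta$, and $\bar S^n\to S'$ in probability in the Skorokhod topology. In case (B), $S^n_k=S'_{k/n}$.*

(c) *If $u\ge0$ and $P(B_n)\le e^{-n(u+\eta)}$, then $Q(\xi^n\in B_n,\ J\le u)\to0$.*

*Proof.* We shall construct $\xi^n$ adapted to a filtration $(\mathcal G_k)$, so that $\xi^n_k$ has a conditional $\mu$-density $g_k$ given $\mathcal G_{k-1}$. Put $D_n=\prod_kg_k(\xi^n_k)$. Successive conditioning gives $E(\mathbf 1_B(\xi^n)/D_n)\le P(B)$. Hence (c) will follow from
$$Q(n^{-1}\log D_n>J+\eta/2)\to0.\tag{3.6}$$

*Case (A).* Here $S$ is continuous, $a$ is bounded, and $dS/S=\sqrt a\,dW$ on an extension. Divide $[0,1]$ into $N$ equal intervals. On the first, replace $a$ by $\Sigma$. On each of the others, replace it by its average over the preceding interval.

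By Jensen's inequality these values lie in the compact set $\{h\le N\|J\|_\infty\}$. Split this set into finitely many Borel pieces of diameter at most $1/N$, and replace each value by a minimizer of $h$ on the closure of its piece. We obtain finitely valued matrices $\bar a_1,\dots,\bar a_N$, each known at the beginning of its interval, such that
$$N^{-1}\sum_jh(\bar a_j)\le J.$$
The corresponding step process $\bar a$ converges to $a$ boundedly and almost everywhere as $N\to\infty$. So for large $N$ the solution of $dS'/S'=\sqrt{\bar a}\,dW$, $S'_0=S_0$, satisfies the first part of (b). Fix such an $N$.

For each possible value $\alpha$ of the $\bar a_j$, let $\nu_\alpha=f_\alpha\mu$ attain $h(\alpha)$. Then $\int R\,d\nu_\alpha=O(1/n)$. By Lemma 3.2 there is $w=O(n^{-3/4})$ such that $R$ has mean zero under
$$\nu_{n,\alpha}=(1-n^{-1/4})\nu_\alpha+n^{-1/4}g_{n,w}\mu.$$
Under independent sampling from $\nu_{n,\alpha}$, the partial sums of $Y_k$ converge in law to a Brownian motion with covariance $\alpha$ and drift $-\frac12\operatorname{diag}\alpha$. On each interval, choose couplings of the two in which the uniform distance tends to zero in probability.

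The $j$th block of $\xi^n$ consists of the indices with $(j-1)/N<k/n\le j/N$. Draw it, using fresh randomness, from the conditional law in the coupling for $\alpha=\bar a_j$, given the increments of $\log S'$ on that interval. Given the past at time $(j-1)/N$ and the earlier blocks, this block is an i.i.d. sample from $\nu_{n,\bar a_j}$. Let $\mathcal G_{k-1}$ be generated by $\xi^n_1,\dots,\xi^n_{k-1}$ and $\bar a_1,\dots,\bar a_j$, where $j$ is the block containing $k$. Then (a) and (b) hold.

For $\kappa>0$ and large $n$ we have $g_k\le f_{\bar a_j}+\kappa$. The function $\log(f_\alpha+\kappa)$ is integrable under both $\nu_\alpha$ and $\mu$. A sample from $\nu_{n,\alpha}$ arises from a sample from $\nu_\alpha$ by replacing each term, with probability $n^{-1/4}$, by a draw from a law dominated by $2\mu$. This changes the sample mean of $\log(f_\alpha+\kappa)$ by $O(n^{-1/4})$ in $L^1$. By the law of large numbers,
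$$n^{-1}\log D_n\le N^{-1}\sum_j\int\log(f_{\bar a_j}+\kappa)\,d\nu_{\bar a_j}+o_Q(1).$$
As $\kappa\downarrow0$, the first term on the right tends to $N^{-1}\sum_jh(\bar a_j)\le J$. This proves (3.6).

*Case (B).* Take $W$ from Lemma 3.5, and define $S'$ by (3.5) with $B$ independent of everything else. Choose $\varepsilon<\eta/(2d)$ so small that the first part of (b) holds. By (2.3),
$$J(S')\le J+\varepsilon d/2\le J+\eta/4.$$
Define $\xi^n$ by $S^n_k=S'_{k/n}$, and let $\mathcal G_k$ be the whole past at time $k/n$. Then (a) and (b) hold.

Let $\varphi_a$ denote the $N(0,a)$ density. We have
$$\xi^n_k=\sqrt n\Delta_kX+\sqrt{\varepsilon n}\,\Delta_kB+e_n$$
with a deterministic $e_n\to0$. Therefore $g_k=p_k/\varphi_\Sigma$, where
$$p_k(y)=E\big(\varphi_{\varepsilon\Sigma}(y-e_n-\sqrt n\Delta_kX)\mid\mathcal G_{k-1}\big).$$
Sums of squared increments converge to the quadratic variation. Hence, in probability,
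$$-\frac1n\sum_k\log\varphi_\Sigma(\xi^n_k)\to\frac12\log\det(2\pi\Sigma)+\frac12\operatorname{tr}\big(\Sigma^{-1}(A_1+\varepsilon\Sigma)\big).\tag{3.7}$$

Put $\zeta_k=\sqrt{n\alpha_k}\,\Delta_kW+\sqrt{\varepsilon n}\,\Delta_kB$. Given $\mathcal G_{k-1}$, its law is $N(0,\alpha_k+\varepsilon\Sigma)$. The densities $\varphi_a$ with $a\ge\varepsilon\Sigma$ are uniformly bounded and uniformly Lipschitz. By Lemma 3.5 we first get $n^{-1}\sum_kE\sup_y|p_k(y)-\varphi_{\alpha_k+\varepsilon\Sigma}(y)|\to0$, and then
$$\frac1n\sum_kE\big|p_k(\xi^n_k)-\varphi_{\alpha_k+\varepsilon\Sigma}(\zeta_k)\big|\to0.$$

For $\kappa>0$ the variables $\log(\kappa+\varphi_{\alpha_k+\varepsilon\Sigma}(\zeta_k))$ are uniformly bounded. Their conditional means are $\Phi_\kappa(\alpha_k+\varepsilon\Sigma)$, where $\Phi_\kappa(a)=\int\varphi_a\log(\kappa+\varphi_a)\,dy$ is bounded and continuous on $\{a\ge\varepsilon\Sigma\}$. We use the inequality $\log p\le\log(\kappa+p')+|p-p'|/\kappa$ and the weak law of large numbers for martingale differences to get
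$$\frac1n\sum_k\log p_k(\xi^n_k)\le\int_0^1\Phi_\kappa(a_t+\varepsilon\Sigma)\,dt+o_Q(1).$$
As $\kappa\downarrow0$, the integral decreases to the finite limit $-\frac12\int_0^1\log\det(2\pi e(a_t+\varepsilon\Sigma))\,dt$. The sum of this limit and the right side of (3.7) is $J(S')$. This proves (3.6). ∎

### 3.3. The limit theorems

Recall that (A) or (B) holds, and that $F\ge0$ satisfies (2.1).

**THEOREM 3.7.** *Let $c\in[0,\infty)^m$, $z\in\mathbb R^m$ and $\delta>0$.*

(i) *If $x>\pi(c+\delta,z)$, then $x$ is sufficient for $(c,z)$ for all large $n$.*

(ii) *If $x$ is sufficient for $(c+\delta,z)$ for infinitely many $n$, then $x\ge\pi(c,z)$.*

*Proof.* (i) Suppose that $x$ is not sufficient for infinitely many $n$. For these $n$ apply Lemma 3.1 with $X_j=H_n-x-z_j$ and $w_j=e^{nc_j}$. The infimum is at least 1. So for every $p>1$,
$$1\le\sum_jE^P\big(Z_j(H_n-x-z_j)\big)\le\|H_n+C\|_{L^p}\,\|Z\|_\infty^{1/p}\,(E^PZ)^{1-1/p}.$$
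Taking $p$ large, we see that $E^PZ\ge e^{-n\delta/2}$ for large $n$. The measures $Q_n(B\times\{j\})=E^P(Z_j\mathbf 1_B)/E^PZ$ thus satisfy the hypothesis of Proposition 3.4 with $c+\delta/2$. Since $E^{Q_n}(H_n-z_\iota)>x$, we get $x\le\pi(c+\delta,z)$, a contradiction.

(ii) We may assume that $c_m=\max_jc_j$. After adding $z_m$ to $x$ and subtracting it from every $z_j$, we may also assume that $z_m=0$. Let $V$ be the wealth of a strategy $\beta$ satisfying (3.1) for $c+\delta$. Since $\beta$ is unconstrained, we first bound its positions.

Put $N_k=E^P(V_n^-|\mathcal F_k)$, defined everywhere by integrating out the later coordinates. Let $\tau$ be the first $k$ with $N_k>e^{-n\delta/2}$, and $\tau=\infty$ if there is none. As $H_n\ge0$, we have $N_0\le e^{-n(c_m+\delta)}$. Hence $\tau\ge1$, and by Doob's inequality
$$P(\tau\le n)\le e^{-n(c_m+\delta/2)}.\tag{3.8}$$
Apply Lemma 3.2 with $\delta/4$, and let $\gamma_k=\beta_kS^n_k$ be the vector of amounts invested. Integrating $V_{k+1}$ in $\xi_{k+1}$ against $g_{n,w}\mu$ gives $V_k+\gamma_k\cdot w$. By backward induction,
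$$V_k^-\le\|g_{n,0}\|_\infty^nN_k,\qquad(V_k+\gamma_k\cdot w)^-\le e^{n\delta/4}\|g_{n,0}\|_\infty^nN_k\quad(|w|\le r_n).\tag{3.9}$$
Put $\varepsilon_n=e^{-n\delta/4}\|g_{n,0}\|_\infty^n$, which tends to zero. Then
$$V_k\ge-\varepsilon_n,\qquad|\gamma_k|\le(V_k+\varepsilon_n)/r_n\qquad\text{for }k<\tau.\tag{3.10}$$

Let $S\in\mathcal M$ satisfy $J=J(S)\le c_m$, and put $G=F(S)-\psi(J)\ge0$. Fix $M>0$ and $\eta\in(0,\delta/2)$. Take $S'$ and $\xi^n$ from Proposition 3.6, and evaluate all discrete processes at $\xi^n$. By (c) and (3.8), $Q(\tau\le n)\to0$.

Choose $\kappa>0$ with $Q(\inf_{t,i}S'^{\,i}_t\le2\kappa)\le\eta$. Let $\tau'$ be the first $k$ at which one of the following occurs: $k=\tau$, $V_k\ge M$, $\min_iS^{n,i}_k\le\kappa$, or $k=n$. By (3.10), the strategy stopped at $\tau'$ is bounded for each $n$. So (a) gives $E^QV_{\tau'}=x$.

On $\{\tau'=\tau\}$ we have, for large $n$,
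$$V_{\tau'}\ge-1-(M+1)|R_{\tau'}|/r_n.$$
In case (A) the right side is bounded uniformly in $n$. In case (B), $r_n=r$ and $|R_{\tau'}|\le\sqrt d+|S'_{\tau'/n}|/\kappa$. The latter variables are uniformly integrable by optional sampling. In both cases $E^Q(V_{\tau'}^-\mathbf 1_{\{\tau'=\tau\}})\to0$. Together with (3.10) this gives $E^QV_{\tau'}^-\to0$.

By Markov's inequality and (c),
$$Q(H_n-V_n-\psi(J)>\eta)\le\sum_jQ(H_n-V_n-z_j>\eta,\ J\le c_j)\to0.$$
Using (b) as well, we see that outside an event of probability $2\eta+o(1)$,
$$\tau>n,\qquad\min_{k,i}S^{n,i}_k>\kappa,\qquad V_n\ge G-(L+2)\eta.$$
When these three conditions hold, $V_{\tau'}\ge(G\wedge M)-(L+2)\eta$. Therefore
$$x\ge E(G\wedge M)-(L+2+2M)\eta.$$
Let $\eta\to0$ and then $M\to\infty$, and take the supremum over $S$. ∎

The function $I$ in (1.2), with $S$ ranging over $\mathcal M$, is nondecreasing and takes values in $[0,\infty]$.

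**THEOREM 3.8.** *For every $x\in\mathbb R$,*
$$I(x-)\le\liminf_n-\frac1n\log\rho_n(x)\le\limsup_n-\frac1n\log\rho_n(x)\le I(x).\tag{3.11}$$
*In particular, (1.2) holds for all but countably many $x$. Moreover, $I(x)=0$ for $x<x_0$, and $I(x-)>0$ for $x>x_0$.*

*Proof.* Apply Theorem 3.7 with $m=1$ and $z=0$. If $0\le c<I(x-)$, then $c+\delta<I(x')$ for some $\delta>0$ and $x'<x$. Thus $\pi(c+\delta,0)\le x'<x$, and $\rho_n(x)\le e^{-nc}$ for large $n$. If $c>I(x)$, then $\pi(c,0)>x$. Thus, for each $\delta>0$, $\rho_n(x)\ge e^{-n(c+\delta)}$ for large $n$. This proves (3.11).

The martingale defining $x_0$ has $J=0$, so $I(x)=0$ for $x<x_0$. Now let $x$ be any capital with $I(x)=0$, and let $Q_n$ attain the maximum in (1.1). By (3.11) and the Cauchy–Schwarz inequality,
$$e^{-o(n)}\le\rho_n(x)\le\|dQ_n/dP\|_\infty^{-1/2}\|H_n-x\|_{L^2(P)}.$$
Lemma 3.3(ii) therefore gives
$$E^{Q_n}H_n\to x_0.\tag{3.12}$$
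Since $\rho_n(x)>0$ forces $E^{Q_n}H_n>x$, we conclude that $x\le x_0$. ∎

Below the Black–Scholes price we obtain an asymptotic equivalent of the risk. It extends the binomial formula of [20] and [16, Theorem 3.16] to our incomplete markets.

**THEOREM 3.9.** *Let $y_n=\inf_{\gamma\in\mathbb R^d}E^P(1-\gamma\cdot R_1)^+$. Then $y_n\to1$, and for $x<x_0$,*
$$\rho_n(x)=y_n^n\,(x_0-x+o(1)).$$

*Proof.* For $Q\in\mathbf Q_n$ the process $\prod_{l\le k}(1-\gamma\cdot R_l)^+$ is a $Q$-submartingale. Comparing its final expectations under $Q$ and $P$ gives $\|dQ/dP\|_\infty\ge y_n^{-n}$. As $y_n\le1$, Lemma 3.2 shows that $y_n\to1$. The upper bound for $\rho_n(x)$ now follows from (1.1) and (3.12).

Lemma 3.1, applied to one period and the claim 1, gives $0\le Z\le1$ with $E^PZ=y_n$ and $E^P(ZR_1)=0$. The product of $n$ copies of $Z/y_n$ is a martingale density bounded by $y_n^{-n}=e^{o(n)}$. Inserting it in (1.1) and using Lemma 3.3(ii) gives the lower bound. ∎

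### 3.4. The multinomial and Black–Scholes models

For multinomial markets, Theorem 3.7 settles two related problems. The limit in part (ii) below was found in [6] for the symmetric trinomial model with one stock.

**COROLLARY 3.10.** *Let $\mu$ have finite support.*

(i) *For $x>0$, (3.11) remains true when only strategies with $V_n\ge0$ are allowed.*

(ii) *For $\ell>0$,*
$$\lim_n\frac1{n\ell}\log\inf_\beta E^Pe^{n\ell(H_n-V_n(0,\beta))}=e(\ell):=\sup_{S\in\mathcal M,\ J(S)<\infty}E\Big[F(S)-\frac{J(S)}\ell\Big].$$

*Proof.* Let $p_*$ be the smallest mass of an atom of $\mu$.

(i) The constraint can only increase the risk, and the zero strategy has bounded risk. So it suffices to show that the constrained risk is at most $e^{-nc}$ for large $n$ whenever $0<c<I(x-)$.

By Theorem 3.8 there are $x'<x$, $\delta>0$ and strategies with capital $x'$ and risk at most $e^{-n(c+\delta)}$. Stop them at the time $\tau$ from the proof of Theorem 3.7. Since $N_\tau\le N_{\tau-1}/p_*$, (3.9) gives $V_{\tau\wedge n}\ge-o(1)$ uniformly. With capital $x$ the final wealth is therefore nonnegative. The risk is at most $e^{-n(c+\delta)}+E^P(H_n\mathbf 1_{\{\tau\le n\}})$. By (3.8) and Hölder's inequality this is at most $e^{-nc}$ for large $n$.

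(ii) Whenever $J$ is finite, $J\le\log(1/p_*)$. Fix $\eta>0$. Take $c_j=j\eta$ and $z_j=c_j/\ell$ for $0\le j\le m$, where $c_m>\log(1/p_*)$. Then
$$\pi(c+\eta,z)\le e(\ell)+\eta/\ell,\qquad\pi(c,z)\ge e(\ell)-\eta/\ell.$$
For $x=e(\ell)+2\eta/\ell$, Theorem 3.7(i) gives strategies whose loss $D=H_n-V_n$ satisfies $P(D>z_j+\eta)\le e^{-nc_j}/\eta$. For $j=m$ and large $n$ this is less than $p_*^n$, so that event is empty. Summing over the levels gives $E^Pe^{n\ell D}\le Ce^{n(1+\ell)\eta}$.

Conversely, suppose that some capital $x$ allows $E^Pe^{n\ell D}\le1$ for infinitely many $n$. As $u^+\le e^{n\ell u}$ for $n\ell\ge1$, the capital $x+\eta/\ell$ is then sufficient for $(c+\eta,z)$. Theorem 3.7(ii) gives $x\ge e(\ell)-2\eta/\ell$. Let $\eta\to0$ in both bounds. ∎

Finally, let $d=1$, $\Sigma=\sigma^2$ and $F(\omega)=f(\omega(1))$, where $f\ge0$ is convex, Lipschitz and not affine. The Black–Scholes value with variance $v$,
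$$\mathrm{BS}(v)=Ef\big(S_0e^{\sqrt vW_1-v/2}\big),$$
is continuous and strictly increasing in $v$. The time change argument in part (i) below is that of [18].

**THEOREM 3.11.** (i) *In case (A), put $\bar v=|\min\operatorname{supp}\mu|\cdot\max\operatorname{supp}\mu$. If $\sigma^2<v<\bar v$, then*
$$\lim_n-\frac1n\log\rho_n(\mathrm{BS}(v))=I(\mathrm{BS}(v))=h(v).$$
*For $x\ge\mathrm{BS}(\bar v)$ we have $I(x)=\infty$.*

(ii) *In case (B), let $f(s)=(s-K)^+$ with $K>0$. Then for every $v>\sigma^2$,*
$$0<I(\mathrm{BS}(v))<h(v)=\frac12\Big(\frac v{\sigma^2}-1-\log\frac v{\sigma^2}\Big).$$

*Proof.* (i) A centred law on $\operatorname{supp}\mu$ has second moment at most $\bar v$. Mixing the restrictions of $\mu$ to small neighbourhoods of the two endpoints gives centred laws with bounded densities and second moments arbitrarily close to $\bar v$. By convexity, $h$ is finite, continuous and strictly increasing on $(\sigma^2,\bar v)$.

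If $\|J(S)\|_\infty<h(v)$, Jensen's inequality gives $h(A_1)<h(v)$, and so $A_1\le v$. By the Dambis–Dubins–Schwarz theorem, $S_1$ is a geometric Brownian motion evaluated at the stopping time $A_1$. Since $f$ is convex, optional sampling gives $Ef(S_1)\le\mathrm{BS}(v)$. Hence $I(\mathrm{BS}(v))\ge h(v)$.

Constant variances $u\downarrow v$ give the reverse inequality. So $I$ is continuous at $\mathrm{BS}(v)$, and Theorem 3.8 applies. The last assertion follows by the same time change, since $J(S)<\infty$ implies $A_1\le\bar v$.

(ii) Positivity follows from Theorem 3.8. Choose $\zeta>0$ with $\zeta^2/(2\sigma^2)=h(v)/4$, and put $\kappa=1-e^{-\zeta}$. For $u\in(\sigma^2,v]$ and $s_0\in(0,K)$ define $S$ as follows. Up to time $1/2$ it is a driftless geometric Brownian motion with variance $u$. If $S_{1/2}\ge s_0$, it continues in the same way. If $S_{1/2}=s<s_0$, put
$$S_{1/2+t}=s\,e^{\sigma W_t-\sigma^2t/2}\,\exp\big(\kappa\lambda(t\wedge T)-\zeta\mathbf 1_{\{T\le t\}}\big),\qquad t\le1/2.$$
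Here $\lambda$ is determined by $se^{\kappa\lambda/2}=2K$. Given the past, $W$ is a Brownian motion and $T$ is an independent exponential time with rate $\lambda$. Then $S\in\mathcal M$, and for $u<v$,
$$\|J(S)\|_\infty\le\max\{h(u),\,h(u)/2+h(v)/4\}<h(v).$$

By Jensen's inequality, the conditional value of the call given $S_{1/2}=s<s_0$ is at least
$$Ke^{-\lambda/2}=K\Big(\frac s{2K}\Big)^{1/\kappa}.$$
The Black–Scholes value with spot price $s$ and total variance $v/2$ decays faster than every power of $s$ as $s\to0$. So for small $s_0$ and $u=v$ we have $E(S_1-K)^+>\mathrm{BS}(v)$. By continuity this remains true for some $u<v$. ∎

**REMARK 3.12.** Exponential hedging and Chernoff's inequality give the rate $\sup_{\ell>0}\ell(x-e(\ell))$. This is at most $E\,J(S)$ for every $S$ with $J(S)<\infty$ and $EF(S)\ge x$, and it can be strictly smaller than $I(x)$.

To see this, take a call in the trinomial model $\mu\{1\}=\mu\{-1\}=p/2$, $\mu\{0\}=1-p$, and let $x=\mathrm{BS}(v)$ with $p<v<1$. By Theorem 3.11,
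$$I(x)=h(v)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}.$$
Let $S$ have variance $v$ up to time $1/2$. Afterwards let it have variance $v+\varepsilon$ if $S_{1/2}\in B_+$, variance $v-\varepsilon$ if $S_{1/2}\in B_-$, and variance $v$ otherwise. Here $B_+$ is a short interval around the strike, and $B_-$ is an interval adjacent to zero with twice the probability of $B_+$.

If the intervals are short enough, the vega everywhere on $B_-$ is less than a third of its minimum on $B_+$. Then at $\varepsilon=0$ the derivative of $EF(S)$ is positive and that of $E\,J(S)$ is negative. Hence $\sup_\ell\ell(x-e(\ell))<I(x)$. In particular, the supremum norm in (1.2) cannot be replaced by an expectation.

## References

[1] D. Bertsimas, L. Kogan and A. W. Lo, *When is time continuous?*, J. Financial Econom. 55 (2000), 173–204.

[2] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, New York, 1999.

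[3] A. Cohen and Y. Dolinsky, *A scaling limit for utility indifference prices in the discretised Bachelier model*, Finance Stoch. 26 (2022), 335–358.

[4] Y. Dolinsky, *Scaling limits for the discretization of the martingale representation theorem*, arXiv:2606.11393 (2026).

[5] Y. Dolinsky and X. Zhang, *Scaling limits for exponential hedging in the Brownian framework*, SIAM J. Control Optim. 64 (2026), 748–762.

[6] Y. Dolinsky and X. Zhang, *Scaling limits for exponential hedging in trinomial models*, arXiv:2603.28948 (2026).

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.

[8] G. Favero and T. Vargiolu, *Shortfall risk minimising strategies in the binomial model: characterisation and convergence*, Math. Methods Oper. Res. 64 (2006), 237–253.

[9] H. Föllmer and P. Leukert, *Efficient hedging: cost versus shortfall risk*, Finance Stoch. 4 (2000), 117–146.

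[10] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., de Gruyter, Berlin, 2016.

[11] N. Gantert, *Einige grosse Abweichungen der Brownschen Bewegung*, dissertation, Universität Bonn, 1991.

[12] T. Hayashi and P. A. Mykland, *Evaluating hedging errors: an asymptotic approach*, Math. Finance 15 (2005), 309–343.

[13] Z. Hou and J. Obłój, *Robust pricing–hedging dualities in continuous time*, Finance Stoch. 22 (2018), 511–567.

[14] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, Berlin, 2003.

[15] B. J. K. Kleijn, *Frequentist validity of Bayesian limits*, Ann. Statist. 49 (2021), 182–202.

[16] M. A. Kociński, *The martingale method of shortfall risk minimization in a discrete time market*, Appl. Math. (Warsaw) 39 (2012).

[17] T. G. Kurtz, *Random time changes and convergence in distribution under the Meyer–Zheng conditions*, Ann. Probab. 19 (1991), 1010–1034.

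[18] P. A. Mykland, *Conservative delta hedging*, Ann. Appl. Probab. 10 (2000), 664–683.

[19] T. Pennanen and A.-P. Perkkiö, *Stochastic programs without duality gaps*, Math. Program. 136 (2012), 91–110.

[20] W. J. Runggaldier, B. Trivellato and T. Vargiolu, *A Bayesian adaptive approach to risk management in a binomial model*, in: Seminar on Stochastic Analysis, Random Fields and Applications III, Progr. Probab. 52, Birkhäuser, Basel, 2002, 243–258.

[21] C. Scagnellato and T. Vargiolu, *Explicit solutions for shortfall risk minimization in multinomial models*, Decis. Econom. Finance 25 (2002), 145–155.
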